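# Minimax rates with infinitely many iterated logarithms under Markovian covariate shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trottner (2023) bounds the risk of nonparametric regression under covariate shift between two Markov chains through a transfer exponent of their kernels. We determine how far such bounds can be improved for fixed, known *power kernels* on the unit cube. These have finitely many point singularities, with state-dependent exponents that have regular minima. For Hölder regression with Gaussian noise we find the minimax risk up to constants, for all source and target sample sizes. For a pair of beta chains from that paper, with Lipschitz regression functions, $n$ source observations and a fixed number of target observations, the bound $n^{-2/7}$ improves to the exact order
$$\frac{\log n\cdot\log\log n\cdot\log\log\log n\cdots}{\sqrt{24^{\log^* n}\,n}},$$
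where the product runs over all iterated logarithms exceeding one. For a fixed target sample size, and apart from a critical case, every pair of power kernels has a rate built from powers of $n$ and $\log^*n$, an exponential in $\log^* n$, and iterated logarithms with eventually periodic exponents. In dimension one we characterize the rates that occur.

## 1 Introduction

In regression under covariate shift, a function $f$ is learned mainly from source covariates and is then evaluated under a different target distribution. For independent data, worst-case rates over classes of source-target pairs are governed by the transfer exponent of [5] or by the similarity measure
$$\rho_h(\mathbb P,\mathbb Q)=\int\frac{\mathbb Q(dx)}{\mathbb P(B(x,h))}$$
of [6]. A given pair may allow faster rates if the bandwidth varies in space. This was shown in [9], and minimax rates were obtained in [13] for densities vanishing like a power and in [12] for classes defined by integrability of the source density. Slowly varying factors in a prescribed design density enter pointwise rates already in [3]. All these results start from information on the covariate distributions.

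For Markovian design, the model specifies transition kernels $P,Q$, and the invariant distributions $\pi^P,\pi^Q$ are only implicit. Our starting point is [10]. For smoothness $\beta\le1$, it bounds the risk of a Nadaraya–Watson estimator by a multiple of $h^{2\beta}+\rho_h(\mu_n,\pi^Q)/n$, where $\mu_n$ is the mixture of the invariant laws. It then controls $\rho_h$ by a *kernel transfer exponent*, which compares a minorant of a power of $P$ with a power of $Q$. Its basic example with a positive exponent [10, Example 5.8] is the pair of beta chains
$$P(x,\cdot)=\mathrm B(a+x,1),\qquad Q(x,\cdot)=\mathrm B(b+x,1),\qquad x\in[0,1],\quad a>b\ge1. \tag{1.1}$$
We ask what the true rate is for such kernels, and whether bounds on finitely many steps can deliver it.

**Contribution and organization of the paper.** Section 2 fixes the model, which has known kernels, a Hölder ball of any smoothness $\beta>0$, and Gaussian noise. Section 3 introduces power kernels, a class containing (1.1) and first-order beta autoregressions with analytic shape parameters, cf. [8]. Our central result, Theorem 3.4, determines their invariant densities up to constants. Each step back in time contributes one more iterated logarithm, whose exponent is read from a finite graph. Section 4 derives matching upper and lower bounds on the minimax risk.

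Section 5 draws the consequences for a fixed number of target observations. For (1.1) with $a=4$, $b=1$ and $\beta=1$, they are as follows.

| Method | Order of the risk bound |
|---|---|
| Transfer exponent computed in [10] | $n^{-2/7}$ |
| Best kernel transfer exponents | $n^{-1/3+\varepsilon}$, any $\varepsilon>0$ |
| Bound through $\rho_h$, any bandwidth | at least $n^{-2/5}$ |
| Minimax risk | $n^{-1/2}\,24^{-(\log^*n)/2}\log n\,\log\log n\cdots$ |

Whenever the shift in (1.1) changes the polynomial rate, we also show that the minorant and majorant of a fixed number of steps cannot give the exact order. In the same regime, the prediction error reaches the order of the generalization risk after $\log^*n+O(1)$ steps, and for some initial laws no sooner. Theorem 5.4 classifies the rates of all non-critical pairs of power kernels, using a construction from Appendix A.

The polynomial exponents are those of the independent theory, and Proposition 4.1 is a version of the spread function argument of [9, 13]. The new part is the passage from kernels to exact rates. Known tail results for stationary chains, such as [2, 4], concern random recursions and give power laws or regular variation. Products of all iterated logarithms are familiar from universal coding [7], and $\log^*n$ appears as a time scale in leader election [1]. We are not aware of an earlier appearance of either in a minimax regression rate.

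**Notation.** Let $\mathcal X=[0,1]^d$, with maximum norm $\|\cdot\|$ and closed balls $B(x,h)$. Cubes are axis-parallel, and $|I|$ is the side length of $I$. For $t\ge1$ put
$$L_0(t)=t,\quad L_{k+1}(t)=1\vee\log L_k(t),\quad \log^*t=\min\{k:L_k(t)=1\},\quad \Lambda(t)=\prod_{k\ge1}L_k(t).$$
Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the kernels, the Hölder ball and the noise level, and on $n_Q$ when it is declared fixed. A function $g$ is *almost increasing* if $g(s)\lesssim g(t)$ for $s\le t$. A measure and its Lebesgue density share one symbol.

## 2 Regression model and scale of rates

Let $X^P,X^Q$ be independent Markov chains on $\mathcal X$ with kernels $P,Q$, invariant distributions $\pi^P,\pi^Q$ and arbitrary initial laws. For $n_P,n_Q\ge1$ we observe the covariates $X^P_0,\dots,X^P_{n_P-1},X^Q_0,\dots,X^Q_{n_Q-1}$, each with a response $f(X)+\xi$. The errors are i.i.d. $\mathcal N(0,\sigma^2)$, $\sigma>0$, and independent of the chains.

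Let $\mathcal H$ be a centered ball of positive radius in the Hölder space $C^\beta(\mathcal X)$. Thus the derivatives of order less than $\beta$ are bounded, including $f$ itself, and those of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta-\lceil\beta\rceil+1$. We study
$$R(n_P,n_Q)=\inf_{\hat f}\sup_{f\in\mathcal H}\mathbb E\|\hat f-f\|^2_{L^2(\pi^Q)},\qquad\text{and write}\quad r=\frac{2\beta}{2\beta+d}.$$
The estimator may depend on $P,Q$ and $\beta$. We do not address adaptation.

**Definition 2.1.** A *tower function* is a function
$$S(t)=(1+\log^*t)^j\,\lambda^{\log^*t}\prod_{k\ge1}L_k(t)^{-e_k},\qquad t\ge1, \tag{2.1}$$
where $j\in\mathbb R$, $\lambda>0$ and $(e_k)$ is an eventually periodic real sequence. A measurable function $S:[1,\infty)\to(0,\infty)$ with $S(1)=1$ is *flat* if $S(t')\asymp S(t)$ whenever $L_1(t)\le L_1(t')\le2L_1(t)$.

Both classes are closed under products and real powers, and tower functions are flat by Lemma B.1. Iterating the definition shows that a flat $S$ satisfies, for $t\le t'$,
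$$\Big|\log\frac{S(t')}{S(t)}\Big|\lesssim1+\log\frac{L_1(t')}{L_1(t)}\le1+\log\Big(1+\log\frac{t'}t\Big). \tag{2.2}$$
Hence $S(t')\asymp S(t)$ whenever $L_1(t')\asymp L_1(t)$, and $t^\delta S(t)^{\pm1}$ is almost increasing for every $\delta>0$.

We call a probability measure *regular* if its density satisfies
$$\pi(y)\asymp\prod_{z\in Z}\|y-z\|^{a_z-d}\,S_z(1/\|y-z\|) \tag{2.3}$$
for a finite nonempty set $Z\subset\mathcal X$, exponents $a_z>0$ and flat functions $S_z$.

## 3 Markov chains with power kernels

**Definition 3.1.** A Markov kernel $P$ on $\mathcal X$ is a *power kernel* if it has a density
$$p(x,y)=c(x,y)\prod_{z\in Z}\|y-z\|^{A_z(x)-d},$$
where $Z\subset\mathcal X$ is finite and nonempty, $c$ and the $A_z$ are positive and Hölder continuous, and the following holds. Each non-constant $A_z$ has finitely many global minimizers $w$, and at each of them
$$A_z(x)-A_z(w)=\Phi_{zw}(x-w)+O(\|x-w\|^{s_{zw}+\vartheta})$$
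for some $s_{zw},\vartheta>0$. Here $\Phi_{zw}$ is continuous, positively homogeneous of degree $s_{zw}$, and positive off the origin on the cone $\mathcal C_w=\{t(x-w):t\ge0,\ x\in\mathcal X\}$.

For $d=1$, every positive real-analytic $A_z$ on $[0,1]$ qualifies. In any dimension, so does a positive $C^3$ function whose minimizers are interior and nondegenerate.

Let $\bar A=\max_{z,x}A_z(x)$. Then
$$p(x,y)\gtrsim\prod_{z\in Z}\|y-z\|^{\bar A-d}. \tag{3.1}$$
So $P$ satisfies a one-step Doeblin condition and is uniformly ergodic, with a unique invariant law $\pi$.

Adding points with $A_w\equiv d$, we may assume that $Z$ contains all the minimizers in Definition 3.1. We take $\vartheta$ small enough to be a common Hölder exponent. Fix $\delta\le1/e$ so small that the sets $U_z=\mathcal X\cap B(z,\delta)$ are disjoint and equal $(z+\mathcal C_z)\cap B(z,\delta)$. Put
$$a_z=\min A_z,\qquad D_z=A_z-a_z,\qquad c_z(x)=c(x,z)\prod_{z'\ne z}\|z-z'\|^{A_{z'}(x)-d},$$
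and, for a probability measure $\nu$,
$$G_z^\nu(u)=\int c_z(x)e^{-uD_z(x)}\,\nu(dx),\qquad u\ge0.$$
Uniformly in $\nu$, we have $G_z^\nu\asymp1$ on bounded sets, $\nu P\asymp1$ outside $\bigcup_zU_z$, and
$$(\nu P)(y)=\|y-z\|^{a_z-d}\,G_z^\nu\Big(\log\frac1{\|y-z\|}\Big)\,e^{O(\|y-z\|^\vartheta)},\qquad y\in U_z\setminus\{z\}. \tag{3.2}$$

We will derive a recursion for $G_z^\nu$ and iterate it an unbounded number of times. A constant loss per step is therefore not affordable, and we need summable errors. Let $\mathcal M$ be the set of probability measures of the form $\mu P$. It contains $\pi$.

**Lemma 3.2.** *Uniformly in $\nu\in\mathcal M$ and $u,v\ge0$,*
$$G_z^\nu(u)\gtrsim(1+u)^{-C},\qquad|\log G_z^\nu(u)-\log G_z^\nu(v)|\lesssim\frac{|u-v|}{\sqrt{1+u}}.$$

*Proof.* If $A_z$ is constant, so is $G_z^\nu$. Otherwise take a minimizer $w$ and let $s=s_{zw}$. On $\mathcal X\cap B(w,\delta(1+u)^{-1/s})$ we have $uD_z\lesssim1$. By (3.1) this set has $\nu$-measure $\gtrsim(1+u)^{-\bar A/s}$, which gives the first bound.

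The function $g=\log G_z^\nu$ is convex and nonincreasing, and $|g'|\le\max D_z$. Hence
$$|g'(u)|\le\max D_z\wedge\frac{g(0)-g(u)}u\lesssim(1+u)^{-1/2}.$$
Integration gives $|g(u)-g(v)|\lesssim|\sqrt{1+u}-\sqrt{1+v}|\le|u-v|/\sqrt{1+u}$. ∎

**Lemma 3.3.** *Let $A_z$ be non-constant. Uniformly in $\nu\in\mathcal M$ and $u\ge1$,*
$$G_z^{\nu P}(u)=e^{O(L_1(u)^{-1/2})}\sum_wK_{zw}\,u^{-a_w/s_{zw}}\,G_w^\nu\big(L_1(u)/s_{zw}\big),$$
*where $w$ ranges over the minimizers of $A_z$ and*
$$K_{zw}=c_z(w)\int_{\mathcal C_w}e^{-\Phi_{zw}(v)}\|v\|^{a_w-d}\,dv.$$

*Proof.* For bounded $u$ both sides are of order one, so let $u$ be large and put $\Delta=(\log u)^{-1/2}$. Outside the neighborhoods $U_w$ of the minimizers, $D_z$ is bounded away from zero. That region contributes $O(e^{-cu})$ to $G_z^{\nu P}(u)$. This is negligible, because by Lemma 3.2 the sum on the right is at least a negative power of $u$.

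Fix $w$ and write $s=s_{zw}$. Use (3.2) and substitute $x=w+u^{-1/s}v$. The contribution of $U_w$ becomes
$$c_z(w)\,u^{-a_w/s}\,G_w^\nu\Big(\frac{\log u}s\Big)\int_{\mathcal C_w\cap B(0,\delta u^{1/s})}e^{-uD_z(w+u^{-1/s}v)}\,\|v\|^{a_w-d}\,e^{E(v)}\,dv.$$
Since $\log(1/\|x-w\|)=s^{-1}\log u-\log\|v\|$, Hölder continuity and Lemma 3.2 give
$$|E(v)|\le Cu^{-\vartheta/s}\|v\|^\vartheta+C\Delta\big|\log\|v\|\big|.$$
The first term is bounded on the domain of integration. Once $C\Delta\le a_w/2$, it follows that
$$|e^{E(v)}-1|\lesssim\Delta\big(\|v\|^\vartheta+|\log\|v\||\big)\big(\|v\|^{a_w/2}+\|v\|^{-a_w/2}\big).$$

On the same domain, $uD_z(w+u^{-1/s}v)$ and $\Phi_{zw}(v)$ are both at least $c\|v\|^s$, and they differ by $O(u^{-\vartheta/s}\|v\|^{s+\vartheta})$. So their negative exponentials differ by $O(\Delta\|v\|^{s+\vartheta}e^{-c\|v\|^s})$. Both errors integrate to $O(\Delta)$, as does the omitted tail of $\mathcal C_w$. The integral thus equals $K_{zw}/c_z(w)+O(\Delta)$. Summing over $w$ proves the claim. ∎

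We attach a directed graph on $Z$ to the kernel.

- If $A_z$ is non-constant, there is an edge $\zeta=(z,w)$ to each minimizer $w$. It has $s_\zeta=s_{zw}$, $K_\zeta=K_{zw}$ and *cost* $e(\zeta)=a_w/s_{zw}$.
- If $A_z$ is constant, the only edge out of $z$ is a loop, with $s_\zeta=K_\zeta=1$ and cost $0$.

For consecutive edges put $M(\zeta,\zeta')=K_\zeta s_\zeta^{e(\zeta')}$. The *weight* of a path $(\zeta_1,\dots,\zeta_k)$ is $\prod_{i<k}M(\zeta_i,\zeta_{i+1})$. Paths may repeat edges.

**Theorem 3.4.** *Let $P$ be a power kernel and $z\in Z$. Let $(e_k)$ be the lexicographically smallest cost sequence of an infinite path from $z$. Let $W_k$ be the total weight of the $k$-edge paths from $z$ with costs $e_1,\dots,e_k$.*

*Then $(e_k)$ is eventually periodic, and $W_k\asymp k^j\lambda^k$ for some $j\in\mathbb N_0$ and $\lambda>0$. The invariant density satisfies (2.3), where $S_z$ is the tower function (2.1) with these parameters.*

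*Proof.* *Step 1: the parameters.* Call the paths counted by $W_k$ optimal, and let $E_k$ be the set of their last edges. Every finite path can be continued, so $E_{k+1}$ consists of the cheapest edges among those following an edge of $E_k$. Thus $E_{k+1}$ is a function of $E_k$. There are finitely many sets of edges, so $(E_k)$ and $(e_k)$ are eventually periodic.

Consider the finitely many pairs $(\zeta,E)$ with $\zeta\in E\in\{E_1,E_2,\dots\}$. Let $\mathbf M$ be the matrix with entry $M(\zeta,\zeta')$ from $(\zeta,E_k)$ to $(\zeta',E_{k+1})$ when $\zeta'$ follows $\zeta$, and with all other entries zero. Then $W_k$ is the sum of the entries of $\mathbf M^{k-1}$ in the rows $(\zeta,E_1)$. In particular $W_{k+1}\lesssim W_k$.

Every pair can be reached from one of these rows in a bounded number $i$ of steps. Its row sum in $\mathbf M^{k-1}$ is therefore $\lesssim W_{k+i}\lesssim W_k$. Hence $W_k\asymp\|\mathbf M^{k-1}\|$. As $W_k>0$, the matrix is not nilpotent, and its Jordan form gives $W_k\asymp k^j\lambda^k$, with $\lambda$ the spectral radius.

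*Step 2: a sum over paths.* Write $G_w=G_w^\pi$. For an edge $\zeta$ ending in $w$, define
$$T_\zeta(u)=K_\zeta\,u^{-e(\zeta)}\,G_w(L_1(u)/s_\zeta),\qquad u\ge1.$$
Since $\pi P=\pi$, Lemma 3.3 gives, for every vertex $w$,
$$G_w(u)=e^{O(L_1(u)^{-1/2})}\sum_{\zeta\text{ out of }w}T_\zeta(u). \tag{3.3}$$
For constant $A_w$ this holds trivially. By Lemma 3.2, for fixed $s$ and large $v$,
$$T_{\zeta'}(v/s)=e^{O(L_1(v)^{-1/2})}s^{e(\zeta')}T_{\zeta'}(v).$$
Inserting (3.3) into the definition of $T_\zeta$ therefore yields
$$T_\zeta(u)=e^{O(L_2(u)^{-1/2})}\,u^{-e(\zeta)}\sum_{\zeta'\text{ follows }\zeta}M(\zeta,\zeta')\,T_{\zeta'}(L_1(u)).$$
This holds for all $u\ge1$, because both sides are of order one for bounded $u$.

Fix $t\ge1$, and abbreviate $L_k=L_k(t)$ and $\ell=\log^*t$. Apply the recursion at $u=L_1,\dots,L_\ell$. The errors in the exponent have bounded sum by Lemma B.1(i), and $T_\zeta(L_{\ell+1})=T_\zeta(1)\asymp1$. Consequently
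$$G_z(L_1)\asymp\sum_{(\zeta_1,\dots,\zeta_{\ell+1})}\ \prod_{k\le\ell}M(\zeta_k,\zeta_{k+1})\prod_{k\le\ell+1}L_k^{-e(\zeta_k)}, \tag{3.4}$$
where the sum is over paths from $z$.

*Step 3: optimal paths dominate.* The optimal paths contribute $W_{\ell+1}\prod_kL_k^{-e_k}\asymp S_z(t)$ to (3.4). Let $\tau>0$ be a lower bound for the gap between distinct edge costs. A path that first ceases to be optimal at its $k$th edge has $e(\zeta_k)\ge e_k+\tau$. Costs are nonnegative, so all such paths together contribute at most
$$C^{\ell+2-k}\,W_{k-1}\,L_k^{-\tau}\prod_{i\le k}L_i^{-e_i},\qquad W_0:=1.$$
Step 1 gives $W_{i+1}\asymp W_i$, and $\ell-k\le\log^*L_k$. The ratio of this contribution to the optimal one is thus at most
$$C^{2+\log^*L_k}\,\Lambda(L_k)^C\,L_k^{-\tau}\lesssim L_k^{-\tau/2},$$
by Lemma B.1(ii). The sum over $k\le\ell+1$ is bounded by Lemma B.1(i). Hence
$$G_z(L_1(t))\asymp S_z(t), \tag{3.5}$$
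and (3.2) with $\nu=\pi$ completes the proof. ∎

**Example 3.5.** For $P(x,\cdot)=\mathrm B(a+x,1)$ we have $p(x,y)=(a+x)y^{a+x-1}$. The graph is one loop at $0$, with $s=1$, cost $a$ and $K=a\Gamma(a)$. Therefore
$$\pi(y)\asymp y^{a-1}S(1/y),\qquad S(t)=\Gamma(1+a)^{\log^*t}\,\Lambda(t)^{-a}. \tag{3.6}$$
For $\mathrm B(a+1-x,1)$ the costs from $0$ are $1,0,0,\dots$, and only one logarithm appears.

For the beta autoregression $\mathrm B(a+\kappa x,\,a'+\kappa(1-x))$ with $\kappa>0$, the parameters at $0$ are $e_k=a$, $j=0$ and $\lambda=\kappa^{-a}\Gamma(a+a'+\kappa)/\Gamma(a'+\kappa)$. If $x$ and $1-x$ are exchanged, the exponents alternate as $a',a,a',a,\dots$

For the kernels (1.1), the same recursion describes all transition densities at once.

**Proposition 3.6.** *Let $p_m$ be the $m$-step density of the kernel $\mathrm B(a+x,1)$, and let $\pi,S$ be as in (3.6). Uniformly in $m\ge1$, $x\in[0,1]$ and $y\in(0,1]$,*
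$$p_m(x,y)\asymp\pi(y)\,\frac{v^{-x}}{S(v)},\qquad v=L_{m-1}(1/y).$$

*Proof.* For $m=1$ this is (3.6). Let $m\ge2$, $t=1/y$ and $\Theta_k=G_0^{P^k(x,\cdot)}/G_0^\pi$. By (3.2), $p_m(x,y)/\pi(y)\asymp\Theta_{m-1}(L_1(t))$. For $k\ge1$, Lemma 3.3 gives
$$\Theta_{k+1}(u)=e^{O(L_1(u)^{-1/2})}\Theta_k(L_1(u)).$$
Iterate this $(m-2)\wedge\log^*t$ times. The total error is bounded by Lemma B.1(i).

If $\log^*t\le m-2$, we reach the argument $1$, where every $\Theta_k$ is of order one. Since then $v=1$, the claim follows. Otherwise we reach $\Theta_1(v)$. Its numerator is $\asymp\int_0^1e^{-vw}w^{a+x-1}dw\asymp v^{-a-x}$. Its denominator is $\asymp v^{-a}S(v)$ by Lemma 3.3 and (3.5). ∎

## 4 Convergence analysis of the minimax risk under covariate shift

Let $N(J)$ be the number of design points in a Borel set $J$. We use the dependence structure only through the bounds
$$|\mathbb EN(J)-\mathfrak m(J)|\le C_0,\qquad\operatorname{Var}N(J)\le C_0\,\mathbb EN(J). \tag{4.1}$$
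They hold with $\mathfrak m=n_P\pi^P+n_Q\pi^Q$, for any initial laws, if both kernels satisfy a one-step Doeblin condition with constant $\varepsilon$. Indeed, $P^k\mathbf 1_J$ then has oscillation at most $(1-\varepsilon)^k$. So
$$|\mathbb P(X^P_k\in J)-\pi^P(J)|\le(1-\varepsilon)^k,\qquad\operatorname{Cov}\big(\mathbf 1_J(X^P_i),\mathbf 1_J(X^P_{i+k})\big)\le(1-\varepsilon)^k\,\mathbb P(X^P_i\in J),$$
and likewise for $Q$. Summation gives (4.1) with $C_0=2/\varepsilon$.

Call a finite, absolutely continuous measure $\nu$ *doubling* if $\nu(I)\lesssim\nu(J)$ for cubes $J\subset I\subset\mathcal X$ with $|I|\le2|J|$. By Lemma B.2, regular measures are doubling. So are their positive linear combinations, uniformly in the coefficients.

**Proposition 4.1.** *Let $\mathfrak m$ and $\nu$ be doubling, let $\mathfrak m(\mathcal X)>1$, and assume (4.1). Let $\mathcal I$ be the partition of $\mathcal X$ into maximal dyadic cubes with $|I|^{2\beta}\mathfrak m(I)\le1$. Then*
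$$\inf_{\hat f}\sup_{f\in\mathcal H}\mathbb E\|\hat f-f\|_{L^2(\nu)}^2\asymp\sum_{I\in\mathcal I}|I|^{2\beta}\nu(I).$$
*The constants depend on the design and on $\nu$ only through $C_0$ and the doubling constants.*

*Proof.* Comparing $I\in\mathcal I$ with its parent gives
$$|I|^{2\beta}\mathfrak m(I)\asymp1. \tag{4.2}$$

*Upper bound.* Let $q$ be the dimension of the space of polynomials of degree less than $\beta$. Choose $q$ unisolvent points in the open unit cube. By continuity they have disjoint cubic neighborhoods such that any choice of one point from each is unisolvent, with uniformly bounded Lagrange basis. Rescale these neighborhoods to subcubes $J_1,\dots,J_q$ of $I$, and let $N_I=\min_iN(J_i)$.

Using the covariates only, form $N_I$ disjoint tuples with one observation in each $J_i$. On $I$, let $\hat f$ be the average of the polynomials interpolating these tuples, and let $\hat f=0$ if $N_I=0$.

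Given the design and $N_I\ge1$, the bias is $O(|I|^\beta)$ by Taylor's theorem and the variance is $O(1/N_I)$. As $f$ is bounded, for $x\in I$ we obtain
$$\mathbb E(\hat f(x)-f(x))^2\lesssim|I|^{2\beta}+\sum_{i\le q}\mathbb E\frac1{1+N(J_i)}.$$
Each expectation is $\lesssim1/\mathfrak m(J_i)$. This is trivial if $\mathfrak m(J_i)\le2C_0$, and otherwise follows from (4.1) and Chebyshev's inequality. Doubling and (4.2) give $1/\mathfrak m(J_i)\asymp|I|^{2\beta}$. Now integrate against $\nu$.

*Lower bound.* Let $0\le\psi\le1$ be smooth, supported in the open unit cube, and equal to one on its central cube of side $1/2$. Let $\psi_I$ be its rescaling to $I$. Give independent uniform signs $\omega_I$ to the functions
$$f_\omega=c\sum_{I\in\mathcal I}\omega_I|I|^\beta\psi_I.$$
The supports are disjoint, so $f_\omega\in\mathcal H$ for a small constant $c$.

The Kullback–Leibler divergence between the laws of the data for sign vectors differing only at $I$ is at most
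$$2c^2\sigma^{-2}|I|^{2\beta}\,\mathbb EN(I)\le2c^2\sigma^{-2}(1+C_0).$$
For small $c$ this is at most $1/2$, so every test of $\omega_I$ errs with average probability at least $1/4$. Assouad's argument [11, Section 2.7.2], applied on each cube, bounds the Bayes risk below by a multiple of
$$\sum_{I\in\mathcal I}|I|^{2\beta}\int\psi_I^2\,d\nu. \tag{4.3}$$
This bound holds for every finite measure $\nu$. For doubling $\nu$ we have $\int\psi_I^2d\nu\gtrsim\nu(I)$. ∎

Given two regular invariant laws, we write both in the form (2.3) with the same set $Z$, adding trivial factors if necessary. At $z\in Z$, denote the exponents of $\pi^P,\pi^Q$ by $a,b$ and their flat functions by $S_P,S_Q$. If $b<r(a-d)$, put
$$\theta=\frac{2\beta+b}{2\beta+a},\qquad\eta=\frac{b(1-r)+rd}{a-b}.$$
The condition $b<r(a-d)$ is equivalent to $\theta<r$.

**Theorem 4.2.** *Let $P,Q$ be power kernels or, more generally, kernels with a one-step Doeblin condition and regular invariant laws. If $n_Q\ge n_P$, then $R(n_P,n_Q)\asymp n_Q^{-r}$. If $\bar n=n_P/n_Q\ge1$, then $R(n_P,n_Q)\asymp\max_{z\in Z}R_z$, where*
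$$R_z=\begin{cases}n_P^{-r},&b>r(a-d),\\[4pt]\displaystyle n_P^{-r}\int_1^{e\bar n}\frac{S_Q(t)}{S_P(t)^r}\,\frac{dt}t,&b=r(a-d),\\[10pt]\displaystyle\frac{S_Q(n_P)}{(n_PS_P(n_P))^\theta}\ \wedge\ \frac{S_Q(\bar n)}{(n_PS_P(\bar n))^\eta\,(n_QS_Q(\bar n))^{r-\eta}},&b<r(a-d).\end{cases}$$
*For fixed $n_Q$, the minimum is of the order of its first term.*

*Proof.* By Proposition 4.1, $R\asymp\int h^{2\beta}d\pi^Q$, where $h(x)$ is the side of the cube of $\mathcal I$ containing $x$. We may assume that $n=n_P+n_Q$ is large. Take small disjoint neighborhoods $U_z=\mathcal X\cap B(z,\delta)$. Outside them, (4.2) and Lemma B.2 give $h^{2\beta}\asymp n^{-r}$.

Fix $z$ and put
$$V(\rho)=n_P\rho^aS_P(1/\rho)+n_Q\rho^bS_Q(1/\rho).$$
For $x\in U_z$ and $\rho=\|x-z\|$, the same two results give
$$h^{2\beta}\Big(\frac h{\rho\vee h}\Big)^dV(\rho\vee h)\asymp1.$$
The factor multiplying $h^{2\beta}$ is almost increasing in $h$, so this relation determines $h$ up to constants.

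Let $\rho_P=1\wedge(n_PS_P(n_P))^{-1/(2\beta+a)}$, define $\rho_Q$ analogously, and set $\rho_0=\rho_P\wedge\rho_Q$. By (2.2), $L_1(1/\rho_P)\asymp L_1(n_P)$, and likewise for $Q$. Flatness then gives $\rho_0^{2\beta}V(\rho_0)\asymp1$. It follows that $h\asymp\rho_0$ for $\rho\le\rho_0$, and $h^{2\beta}\asymp(\rho^d/V(\rho))^r$ for $\rho\ge\rho_0$. In polar coordinates,
$$\int_{U_z}h^{2\beta}d\pi^Q\asymp\varphi(\rho_0)+\int_{\rho_0}^1\varphi(\rho)\frac{d\rho}\rho,\qquad\varphi=\varphi_P\wedge\varphi_Q, \tag{4.4}$$
where
$$\varphi_P(\rho)=n_P^{-r}\rho^{\,b-r(a-d)}(S_QS_P^{-r})(1/\rho),\qquad\varphi_Q(\rho)=n_Q^{-r}\rho^{\,b(1-r)+rd}S_Q(1/\rho)^{1-r}.$$
We could replace the upper limit $\delta$ by $1$ because both $[\delta/2,\delta]$ and $[\delta,1]$ contribute order $n^{-r}$. In particular, (4.4) is $\gtrsim n^{-r}$.

The power of $\rho$ in $\varphi_Q$ is positive, so (4.4) is $\lesssim n_Q^{-r}$. This settles the case $n_Q\ge n_P$. The same argument with $\varphi_P$ settles the case $b>r(a-d)$.

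Now let $n_Q\le n_P$ and $b\le r(a-d)$, so that $a>b$. Put
$$\rho_1=1\wedge\big(\bar nS_P(\bar n)/S_Q(\bar n)\big)^{-1/(a-b)},\qquad\rho_*=\rho_P\vee\rho_1.$$
Since $L_1(1/\rho_1)\asymp L_1(\bar n)$, the two terms of $V(\rho_1)$ are comparable. Thus $\varphi\asymp\varphi_Q$ below $\rho_1$ and $\varphi\asymp\varphi_P$ above it.

If $\rho_1\le\rho_P$, then $\rho_0\asymp\rho_P$. If $\rho_1>\rho_P$, the positive power in $\varphi_Q$ gives $\varphi(\rho_0)+\int_{\rho_0}^{\rho_1}\varphi\,d\rho/\rho\asymp\varphi(\rho_1)$. In both cases (4.4) has the order of
$$\varphi_P(\rho_*)+\int_{\rho_*}^1\varphi_P(\rho)\frac{d\rho}\rho. \tag{4.5}$$

If $b<r(a-d)$, the power in $\varphi_P$ is negative. Then (4.5) is $\asymp\varphi_P(\rho_*)\asymp\varphi_P(\rho_P)\wedge\varphi_Q(\rho_1)$, which is the stated minimum. For fixed $n_Q$ we have $\rho_1\lesssim\rho_P$, so its first term gives the order.

If $b=r(a-d)$, then (4.5) is $\asymp n_P^{-r}\int_1^{e/\rho_*}S_QS_P^{-r}\,dt/t$. Here $\log(e/\rho_*)\asymp\log(e\bar n)$. A substitution $t\mapsto t^c$ with $c\asymp1$, together with flatness, changes the upper limit to $e\bar n$. ∎

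**Remark 4.3.** (a) Suppose that $\mathfrak m=n_P\pi^P$ and that the test law is any regular $\nu$, with exponent $b<r(a-d)$ and flat function $S_\nu$ at $z$. Then $\varphi=\varphi_P$ and $\rho_0=\rho_P$, so the contribution of $U_z$ is $\asymp S_\nu(n_P)(n_PS_P(n_P))^{-\theta}$. The constants are uniform over test laws with common exponents, flatness constants and constants in (2.3).

(b) Independent data with a $\mathrm B(a,1)$ source and a uniform target correspond to $b=d=1$ and $S_P=S_Q=1$. For $a\ne2+1/(2\beta)$ we recover [13, Corollary 3]. At equality that corollary states a rate without a logarithm, whereas our lower bound shows that the factor $\log(en_P/n_Q)$ is needed when $n_Q\le n_P$.

## 5 Explicit rates

Throughout this section $n_Q$ is fixed, $n$ denotes $n_P\ge2$, and $R_n=R(n,n_Q)$.

### 5.1 Beta chains

Let $P,Q$ be given by (1.1). In the notation of [10], $a=1+\gamma_P$ and $b=1+\gamma_Q$. By (3.6),
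$$S_P=\Gamma(1+a)^{\log^*}\Lambda^{-a},\qquad S_Q=\Gamma(1+b)^{\log^*}\Lambda^{-b}.$$

**Theorem 5.1.** *For the beta chains (1.1), any $\beta>0$ and any initial laws,*
$$R_n\asymp\begin{cases}n^{-r},&b>r(a-1),\\[4pt]n^{-r}\,L_1(n)\,\Lambda(n)^r\,\Big(\dfrac{\Gamma(1+b)}{\Gamma(1+a)^r}\Big)^{\log^*n},&b=r(a-1),\\[10pt]n^{-\theta}\,\Lambda(n)^{\frac{2\beta(a-b)}{2\beta+a}}\,\Big(\dfrac{\Gamma(1+b)}{\Gamma(1+a)^\theta}\Big)^{\log^*n},&b<r(a-1).\end{cases}$$
*In the last two cases, $R_n$ is not of the order of any finite product of powers of $n$ and its iterated logarithms.*

*Proof.* The first and third cases follow from Theorem 4.2, since $a\theta-b=2\beta(a-b)/(2\beta+a)$.

In the second case, $U=S_QS_P^{-r}$ has the form $\lambda^{\log^*}\Lambda^r$. Let $t\le t'$ and $i=\log^*t'-\log^*t$. Since $L_k(t')\ge2^{\log^*t'-1-k}$, we have $\Lambda(t')/\Lambda(t)\ge2^{(i-1)(i-2)/2}$ for $i\ge1$. So $U$ is almost increasing, and $\int_1^{en}U\,dt/t\lesssim L_1(n)U(n)$. Flatness on $[\sqrt n,en]$ gives the reverse bound.

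The final assertion follows from Lemma B.1(iv). ∎

The choice $a=4$, $b=\beta=1$ gives the formula in the abstract.

We now compare this with what the method of [10] can reach. By [10, Definition 5.6], taken with radius one, $(P,Q)$ has kernel transfer exponent $\gamma$ if there are $m_P,m_Q\in\mathbb N$ and a probability measure $\nu$ such that
$$P^{m_P}(x,\cdot)\gtrsim\nu,\qquad\nu(B(x,h))\gtrsim h^\gamma Q^{m_Q}(y,B(x,h)),\qquad x,y\in[0,1],\ 0<h\le1.$$
For $\beta\le1$, the resulting bound in [10, Propositions 5.4 and 5.10] has order $n^{-2\beta/(2\beta+\gamma+1)}$. One-step minorization gives the value $\gamma=1+a-b$ found there.

**Proposition 5.2.** *For the beta chains (1.1), the following hold.*

*(i) The kernel transfer exponents are exactly the numbers $\gamma>a-b$.*

*(ii) For all $h\in(0,1]$, we have $h^{2\beta}+\rho_h(\mu_n,\pi^Q)/n\gtrsim n^{-2\beta/(2\beta+a-b)}$, where $\mu_n=(n\pi^P+n_Q\pi^Q)/(n+n_Q)$.*

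*(iii) Let $b<r(a-1)$ and fix $m\ge2$. There are uniformly ergodic kernels $\tilde P,\tilde Q$ whose $m$-step densities satisfy*
$$\inf_x\tilde p_m(x,y)\asymp\inf_xp_m(x,y),\qquad\sup_x\tilde q_m(x,y)\asymp\sup_xq_m(x,y),$$
*and whose minimax risk satisfies $\tilde R_n/R_n\to\infty$.*

*Proof.* (i) By Proposition 3.6, $P^2(x,\cdot)\gtrsim\nu:=P^2(1,\cdot)$, and $\nu(y)\asymp y^{a-1}L_1(1/y)^{-a-1}$. Also $q(x,y)\le(b+1)y^{b-1}$. For $\gamma>a-b$ and $\rho=x\vee h$, Lemma B.2 gives
$$\frac{\nu(B(x,h))}{Q(y,B(x,h))}\gtrsim\rho^{a-b}L_1(1/\rho)^{-a-1}\gtrsim h^\gamma.$$
Conversely, integrating the defining inequalities against the invariant laws gives $\pi^P([0,h])\gtrsim h^\gamma\pi^Q([0,h])$. This means $h^{a-b}(S_P/S_Q)(1/h)\gtrsim h^\gamma$. Since $S_P/S_Q\to0$, it forces $\gamma>a-b$.

(ii) Restrict the integral defining $\rho_h$ to $[0,h]$. This gives
$$\frac{\rho_h(\mu_n,\pi^Q)}n\ge\frac{\pi^Q([0,h])}{n\pi^P([0,2h])+n_Q\pi^Q([0,2h])}\gtrsim1\wedge\frac{h^{b-a}}n.$$
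Add $h^{2\beta}$ and minimize over $h$.

(iii) Take the independence kernels $\tilde P(x,\cdot)=P^m(1,\cdot)$ and $\tilde Q(x,\cdot)=Q^m(0,\cdot)$. Proposition 3.6 gives the two comparisons. It also shows that their invariant laws are regular, with exponents $a,b$ and flat functions
$$\frac{S_P}{L_{m-1}\cdot(S_P\circ L_{m-1})},\qquad\frac{S_Q}{S_Q\circ L_{m-1}}.$$
With $v=L_{m-1}(n)$, Theorem 4.2 yields $\tilde R_n/R_n\asymp(vS_P(v))^\theta/S_Q(v)\to\infty$. ∎

By (iii), no bound based only on the orders of the $m$-step source minorant and target majorant can be sharp for these chains, however large the fixed $m$ is. The next result identifies the number of steps that matters for prediction along the target chain.

**Proposition 5.3.** *Consider the beta chains (1.1) with $b<r(a-1)$, and let $X_0^Q$ have law $\mu$. Uniformly in $\mu$, $n\ge2$ and $m\ge n_Q\vee2$,*
$$\inf_{\hat f}\sup_{f\in\mathcal H}\mathbb E\big(\hat f(X_m^Q)-f(X_m^Q)\big)^2\asymp R_n\,\frac{\int v^{-x}\mu(dx)}{S_Q(v)},\qquad v=L_{m-1}(n).$$
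*Hence the prediction error has order $R_n$ for every $\mu$ if $\log^*n-m$ is bounded above. This condition is also necessary for $\mu=\delta_0$, and for $\mu=\mathrm B(b',1)$ with $0<b'<b$.*

*Proof.* Use the partition $\mathcal I$ for $\mathfrak m=n\pi^P$. The estimator of Proposition 4.1 built from the source data is independent of $X_m^Q$. Its prediction error is therefore at most a multiple of
$$\int\sum_{I\in\mathcal I}|I|^{2\beta}Q^m(x,I)\,\mu(dx). \tag{5.1}$$

For the lower bound, condition on the observed target covariates. Then (4.1) holds with $C_0$ increased by $n_Q$, and $X_m^Q$ is conditionally independent of the data. Apply (4.3) to its conditional law. The prior does not depend on the conditioning, so taking expectations gives (4.3) with $\nu=\mu Q^m$.

By Proposition 3.6, $Q^m(x,\cdot)$ is regular, with exponent $b$ and function $S_Q\,L_{m-1}^{-x}/(S_Q\circ L_{m-1})$. These functions are flat uniformly in $x$ and $m\ge2$, because $L_1(t)\le L_1(t')\le2L_1(t)$ implies the same inequalities for every $L_k$, $k\ge1$. The measures are thus uniformly doubling, and the lower bound matches (5.1). Remark 4.3(a) evaluates the inner sum in (5.1) as $R_nv^{-x}/S_Q(v)$, up to constants.

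Finally, $v$ is bounded if and only if $\log^*n-m$ is bounded above. For the two stated initial laws, the factor multiplying $R_n$ has order $1/S_Q(v)$ and $L_1(v)^{-b'}/S_Q(v)$, respectively. Both tend to infinity with $v$, by Lemma B.1(iv). ∎

The laws $\mathrm B(b',1)$ are warm starts in the sense of [10], since their densities relative to $\pi^Q$ lie in $L^q(\pi^Q)$ for $1<q<b/(b-b')$. By Proposition 3.6, the bounded density condition of [10, Theorem 4.3(i)] fails for these chains at every horizon. The remainder in [10, Theorem 4.3(ii)] becomes smaller than $R_n$ only at horizons of order $\log n$.

### 5.2 Rates of general power kernels

**Theorem 5.4.** *Let $P,Q$ be power kernels with $b\ne r(a-d)$ at every $z\in Z$, and let $n_Q$ be fixed. Then either $R_n\asymp n^{-r}$, or*
$$R_n\asymp n^{-\theta}\,(\log^*n)^j\,\lambda^{\log^*n}\prod_{k\ge1}L_k(n)^{-e_k}, \tag{5.2}$$
*where $0<\theta<r$, $\lambda>0$, $j\in\mathbb N_0-\theta\mathbb N_0$ and $(e_k)$ is an eventually periodic real sequence.*

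*Conversely, for $d=1$ and any $\beta>0$, every choice of these parameters occurs for such a pair of power kernels, with polynomial exponents $A_z$.*

*Proof.* By Theorems 3.4 and 4.2, each $R_z$ has order $n^{-r}$ or $n^{-\theta}(S_QS_P^{-\theta})(n)$. The latter is of the form (5.2). Among the terms with the smallest power $\theta$, one dominates the others by Lemma B.1(iv). This proves the first assertion.

For the converse, set $b=1$ and $a=(2\beta+1)/\theta-2\beta$. Since $\theta<r$, we have $b<r(a-1)$. Write $j=j_Q-\theta j_P$ with $j_P,j_Q\in\mathbb N_0$. Choose $\bar e>0$ with $e_k+\theta\bar e>0$ for all $k$.

Lemma A.1 gives kernels $P,Q$ with exponents $a,b$ at $0$ and tower parameters
$$\big(j_P,\,1,\,(\bar e)_k\big)\qquad\text{and}\qquad\big(j_Q,\,\lambda,\,(e_k+\theta\bar e)_k\big).$$
Then $R_0$ has the order (5.2).

Choose the auxiliary points of the two constructions to be distinct. At each auxiliary point of $P$, give $Q$ a constant exponent equal to the minimal exponent of $P$ there. At these points the source and target exponents agree, and at the auxiliary points of $Q$ the source exponent is $1$. So the first case of Theorem 4.2 applies at every $z\ne0$, and $R_n\asymp R_0$. ∎

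## A Kernels with a prescribed tower function

**Lemma A.1.** *Let $a,\lambda>0$ and $j\in\mathbb N_0$, and let $(e_k)$ be positive and eventually periodic. There is a power kernel on $[0,1]$ with polynomial exponents such that $a_0=a$ and $S_0$ is given by (2.1). Its other singular points may be placed at any distinct points of $(0,1)$. Finitely many further points with prescribed positive constant exponents may be added.*

*Proof.* Suppose $e_{k+p}=e_k$ for $k>q$. Build a directed graph from a path $0=z_0\to z_1\to\dots\to z_q$ and $j+1$ cycles
$$w_{i,1}\to\dots\to w_{i,p}\to w_{i,1},\qquad0\le i\le j.$$
Join them by the edges $z_q\to w_{0,1}$ and $w_{i,p}\to w_{i+1,1}$, $i<j$. Place the nonzero vertices in $(0,1)$ and set
$$a_0=a,\qquad a_{z_k}=2e_k\ \ (k\ge1),\qquad a_{w_{i,l}}=2e_{q+l},\qquad A_z(x)=a_z+\prod_{w:\,z\to w}(x-w)^2.$$
Let $Z$ consist of the vertices and the further points.

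The part of the graph of Section 3 reachable from $0$ is then the graph just built, with all $s_\zeta=2$. Every path from $0$ has costs $e_1,e_2,\dots$ A path with $k$ edges has order $k$ opportunities to change cycle and may use at most $j$ of them. So there are $\asymp k^j$ such paths.

For $\zeta=(z,w)$, the constant $K_\zeta$ is $c(w,z)$ times a positive number independent of $c$. Prescribe the values $c(w,z)$ so that $K_\zeta=\lambda2^{-e(\zeta)}$. Each $k$-edge path then has weight $\lambda^{k-1}2^{e_k-e_1}$, whence $W_k\asymp k^j\lambda^k$.

It remains to find a positive Lipschitz $c$ with these values that normalizes the kernel. Put $g(x,y)=\prod_{z\in Z}|y-z|^{A_z(x)-1}$, which is dominated by an integrable function of $y$. Take any positive Lipschitz $\tilde c$ with the prescribed values, and let
$$\hat c(x,y)=\tilde c(x,y)\big(1-\operatorname{dist}(y,Z)/\varepsilon\big)_+.$$
For small $\varepsilon$ we have $\int\hat c\,g\,dy\le1/2$ for all $x$. Define
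$$c(x,y)=\hat c(x,y)+\frac{1-\int\hat c(x,y')g(x,y')\,dy'}{\int\operatorname{dist}(y',Z)\,g(x,y')\,dy'}\,\operatorname{dist}(y,Z).$$
This function is positive, agrees with $\tilde c$ for $y\in Z$, and satisfies $\int cg\,dy=1$. It is Lipschitz, because $\partial_xg$ is also dominated by an integrable function of $y$. Theorem 3.4 finishes the proof. ∎

## B Auxiliary results

**Lemma B.1.** *Write $L_k=L_k(t)$ and $\ell=\log^*t$.*

*(i) For each $\delta>0$, the sum $\sum_{k=1}^{\ell+2}L_k^{-\delta}$ is bounded in $t$.*

*(ii) $\ell+\log\Lambda(t)\le8L_2$.*

*(iii) Tower functions are flat.*

*(iv) A tower function is identically one, or tends to $0$ or $\infty$. If some $e_k$ is nonzero, it tends to $0$ exactly when the first nonzero $e_k$ is positive.*

*Proof.* If $L_{k+1}>1$, then $L_k=e^{L_{k+1}}\ge2L_{k+1}$. The terms exceeding one thus decrease at least geometrically, which gives (i). It also shows that $\ell$ and $\log\Lambda(t)$ are both at most $\sum_{k=2}^{\ell+1}L_k\le2L_2+2$. This proves (ii).

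For (iii), let $L_1(t)\le L_1(t')\le2L_1(t)$. The map $u\mapsto1\vee\log u$ is nondecreasing and $1$-Lipschitz on $[1,\infty)$, so $0\le L_k(t')-L_k(t)\le\log2$ for $k\ge2$. Hence $|\log^*t'-\ell|\le3$, and $L_k(t')=1$ for $k>\ell+2$. All ratios $L_k(t')/L_k(t)$ with $k\ge1$ are at least one. Their product is at most $2\prod_{k=2}^{\ell+2}(1+1/L_k)$, which is bounded by (i). Since $(e_k)$ is bounded, flatness follows.

For (iv), the case in which all $e_k$ vanish is clear. Otherwise let $e_k$ be the first nonzero exponent. Applying (ii) at $L_k(t)$ gives
$$\log S(t)=-e_k\log L_k+O(L_{k+2}),$$
and $L_{k+2}=o(\log L_k)$ as $t\to\infty$. ∎

**Lemma B.2.** *Let $\pi$ be regular, let $I\subset\mathcal X$ be a cube of side $h$, and let $x\in I$. Then*
$$\pi(I)\asymp h^d\prod_{z\in Z}\rho_z^{a_z-d}S_z(1/\rho_z),\qquad\rho_z=\|x-z\|\vee h.$$
*In particular, $\pi$ is doubling.*

*Proof.* Suppose first that $h$ is small. If $\|x-z\|\ge2h$, then $\|y-z\|\asymp\rho_z$ on $I$, so the factor of $z$ in (2.3) has constant order on $I$.

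At most one $z$ has $\|x-z\|<2h$. For this point $I\subset B(z,3h)$, so by (2.2) the integral of its factor over $I$ is
$$\lesssim\int_0^{3h}\rho^{a_z-1}S_z(1/\rho)\,d\rho\lesssim h^{a_z}S_z(1/h).$$
The reverse bound holds because at least half of $I$ lies outside $B(z,h/4)$.

For $h$ bounded below, both sides are of order one, as is seen by passing to a small subcube. Doubling follows by applying the formula to two nested cubes at a common point. ∎
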